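# A Short Stability Proof for Decoupled Local Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marelli, Sui and Fu split the Kalman filter of a sensor network into local filters whose outputs add up to the centralized estimate. Their stability theorem says that these filters inherit the stability of the centralized one if the error in the fused information matrices is below an explicit tolerance. Their argument uses a Riemannian metric, an implicit equation and a perturbation bound for time-varying systems. In the same setting, with positive definite process noise and bounded centralized covariance, we replace it by one induction on matrix inequalities and one Lyapunov inequality. We obtain the theorem, with a larger tolerance, if the fused matrices are positive semidefinite, which the original argument tacitly requires, or if the state dimension is at least 16. In every smaller dimension we show that it is false without a sign condition. The accompanying accuracy bound is false as printed. Under the same alternatives we prove a corrected one, whose orders in the fusion error and in the number of nodes are attained.

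## 1 Introduction

In distributed Kalman filtering, the nodes of a network try to reproduce the estimate that a central processor would compute from all their measurements. To do so they must fuse the measured signals, and also the information matrices that describe the sensors, known as *structural data*. With finitely many messages per time step, neither fusion is exact in general.

Marelli, Sui and Fu [1] designed a scheme in which each node filters only its own measurements, so that errors in signal fusion do not propagate. Errors in the structural data do propagate, because they enter the Riccati recursion of each node. The two main results of [1] concern these errors. The first gives a tolerance under which the local filters remain stable [1, Theorem 6]. The second bounds the distance to the centralized estimate [1, Theorem 9].

The tools available for such questions fall into two categories. In the first, the Riccati map is treated as a contraction. Bougerol [2] did this for the Riemannian metric on positive definite matrices, and this is the route taken in [1]. Analogous results for Thompson's metric and other invariant metrics appear in [3,4]. Gaubert and Qu [5] derived contraction rates from order preservation and scaling, and also treated indefinite coefficients.

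In the second category, one works directly with matrix inequalities. Building a Lyapunov function from the filter covariance is classical [6,7]. Majda and Tong [8] analyzed reduced filters by propagating a scalar factor in a comparison of covariances. Qian et al. [9] compared consensus-based and centralized filters in steady state, and bounded the closed-loop matrix through the ratio of the filter covariance to the process noise covariance.

A drawback of the metric route is that the contraction rate depends on the perturbed covariance, which is the quantity to be bounded. This leads to an implicit equation. We instead use the order and scaling idea of [5,8] to bound the *relative error of the inverse covariance*. For positive semidefinite data, this bound is linear in the fusion error and reproduces itself after one step. A Lyapunov inequality of the kind used in [6,7,9] then gives stability. Only elementary linear algebra is needed, and no result of [1] or of the other references is assumed.

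Neither theorem of [1] is true exactly as printed. We prove the stability theorem for positive semidefinite fused data in every dimension, and for arbitrary symmetric data in dimension at least 16. We disprove the unrestricted statement in each remaining dimension. We also disprove the accuracy bound, and prove a corrected one that covers the same two cases.

Section 2 sets up the filters and Section 3 recalls the analysis of [1]. Our results are stated in Section 4 and proved in Section 5. Section 6 explains why the original statements must change. The Appendix verifies the counterexamples and a comparison of constants, none of which is used in Section 5.

## 2 Problem description

**Notation 1.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, $\mathbf I$ for an identity matrix, and $\mathbf 1$ for a column of ones. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $X^{-i}$ for $(X^i)^{-1}$. For a random vector $z$, let
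$$\|z\|_\star=\|\mathcal E\{zz^\top\}\|^{1/2}=\max_{\|v\|=1}\mathcal E\{(v^\top z)^2\}^{1/2}.$$
The last expression gives the triangle inequality, $\|Xz\|_\star\le\|X\|\|z\|_\star$, and $\|z\|_\star^2\le\mathcal E\{\|z\|^2\}$. Suprema run over all times $t\ge1$ and all nodes.

A state $x_t\in\mathbb R^N$ is observed by $I$ nodes:
$$x_t=Ax_{t-1}+w_t,\qquad y_t^i=C_t^ix_t+v_t^i. \tag{1}$$
Here $x_0\sim\mathcal N(\mu,\Sigma_0)$, $w_t\sim\mathcal N(0,Q)$ and $v^i_t\sim\mathcal N(0,R_t^i)$ are independent, with positive definite covariances. Put
$$\mathring\psi_t^i=C_t^{i\top}R_t^{-i}y_t^i,\qquad \mathring\Psi_t^i=C_t^{i\top}R_t^{-i}C_t^i,\qquad \Psi_t=\sum_{i=1}^I\mathring\Psi_t^i\succeq0 .$$

Node $i$ holds a deterministic symmetric approximation $\Psi_t^i=\Psi_t+\tilde\Psi_t^i$. Starting from $\Sigma_0^i=\Sigma_0$ and $\xi_0^i=\mu/I$, it runs
$$P_t^i=A\Sigma_{t-1}^iA^\top+Q,\qquad \Sigma_t^{-i}=P_t^{-i}+\Psi_t^i, \tag{2}$$
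$$\xi_t^i=F_t^i\xi_{t-1}^i+\Sigma_t^i\mathring\psi_t^i,\qquad F_t^i=(\mathbf I-\Sigma_t^i\Psi_t^i)A=\Sigma_t^iP_t^{-i}A. \tag{3}$$
The map $(y_t^i)\mapsto(\xi_t^i)$ is the $i$-th *local filter*.

When $\Psi_t^i$ is replaced by $\Psi_t$, we denote these quantities by $P_t,\Sigma_t,F_t$ and $\breve\xi_t^i$. The three matrices are those of the centralized Kalman filter, whose estimate is therefore $x_{t|t}=\sum_i\breve\xi_t^i$. This identity needs the initial value $\mu/I$, where [1] prints $\mu$.

Signal fusion gives node $i$ an approximation $x_{t|t}^i$ of $\sum_j\xi_t^j$. As in the analysis of [1], it is not fed back into (3). The total error and the signal fusion error are
$$\tilde{\mathbf x}_t=\mathrm{col}\big(x_{t|t}-x^1_{t|t},\dots,x_{t|t}-x^I_{t|t}\big),\qquad d_t=\mathcal E\Big\{\sum_i\Big\|x^i_{t|t}-\sum_j\xi_t^j\Big\|^2\Big\}^{1/2}.$$

In [1] the structural data are fused by dynamic consensus,
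$$\Psi_t^i=\sum_j[W_t]_{ij}\big(\Psi_{t-1}^j+I\mathring\Psi_t^j-I\mathring\Psi_{t-1}^j\big),\qquad \Psi_0^j=\mathring\Psi_0^j=0, \tag{4}$$
where $W_t$ is the product of the weight matrices used at step $t$. Our counterexamples obey (4), but our theorems do not need it.

Let $\Pi_{t,s}=F_t\cdots F_{s+1}$ and $\Pi^i_{t,s}=F^i_t\cdots F^i_{s+1}$, both equal to $\mathbf I$ for $s=t$. Define
$$\bar\sigma=\sup\|\Sigma_t\|,\qquad \eta=\sup\|\tilde\Psi_t^i\|,\qquad \bar\gamma=\sup\sum_{s=0}^t\|\Pi_{t,s}\|,\qquad \Gamma=\sup\sum_{s=0}^t\|\Pi^i_{t,s}\|,$$
$$\epsilon=\bar\sigma\eta,\qquad \kappa=\bar\sigma\|A\|^2\|Q^{-1}\|.$$
The number $\eta$ is written $\bar{\tilde\psi}$ in [1]. We assume throughout that $0<\kappa<\infty$, since otherwise the tolerance of [1] is undefined. We call a filter *stable* if, from zero initial state, it has finite gain in the supremum norm over time.

## 3 Overview of the available analysis

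### 3.1 The two statements

Let $\beta>0$ solve $\kappa\beta=e^{-\beta}$. According to [1, Theorem 6], the local filters are stable if the centralized filter is stable and
$$\epsilon\le1-e^{-\beta/\sqrt N},\qquad \eta\bar\gamma\|A\|\le1. \tag{5}$$

For the second statement, let $\bar\psi=\sup\|\Psi_t\|$, $\mathfrak y_t^i=\mathrm{col}(A\breve\xi^i_{t-1},\mathring\psi_t^i)$ and $\bar{\mathfrak y}=\sup\|\mathfrak y_t^i\|_\star$. For $z\ge1$, define the nondecreasing functions
$$\phi(z)=(z-1)\bar\sigma\bar\psi+z\epsilon,\qquad B(z)=\bar{\mathfrak y}\sqrt{\phi(z)^2+(z-1)^2\bar\sigma^2}.$$
Let $\bar\delta$ be the smallest solution of
$$x=b(1+\kappa e^x),\qquad b=-\sqrt N\log(1-\epsilon), \tag{6}$$
which is a rearrangement of [1, (31)]. According to [1, Theorem 9], condition (5) implies
$$\|\tilde{\mathbf x}_t\|_\star\le\mathscr E+d_t,\qquad \mathscr E=NI\Big(\frac{\bar\gamma}{1-\bar\gamma\eta}\Big)^2B(e^{\bar\delta})^2. \tag{7}$$

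### 3.2 The original argument

The proof in [1] bounds the Riemannian distance between $\Sigma_t^i$ and $\Sigma_t$ by a nonlinear scalar iteration with fixed point $\bar\delta$. It converts this into a bound on $F_t^i-F_t$, and then applies a small-gain estimate in a Hilbert C\*-module. This takes six lemmas and a proposition, the latter resting partly on outside results.

One step, in the proof of [1, Lemma 16], uses that adding $\Psi_t^i$ to two matrices does not increase their distance. This relies on $\Psi_t^i\succeq0$, which (4) does not guarantee.

## 4 Stability and accuracy analysis

We work under either of two conditions. Each comes with a radius $r\in[0,1)$ and a number $\nu$.

**(a)** $\Psi_t^i\succeq0$ for all $t$ and $i$, and $\epsilon+\kappa\epsilon<1$. Put $r=\epsilon+\kappa\epsilon$ and $\nu=0$.

**(b)** $\epsilon+2\sqrt{\kappa\epsilon}<1$. Let $r$ be the smaller root of $(r-\epsilon)(1-r)=\kappa\epsilon$, and put $\nu=\epsilon$.

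In case (b), the left side of the equation vanishes at $\epsilon$ and at $1$, and its value at their midpoint is $(1-\epsilon)^2/4>\kappa\epsilon$. So the root exists and satisfies $0\le r-\epsilon<1-r$. In both cases let
$$c=\frac1{1-r},\qquad \lambda=\sqrt{\frac{c\kappa(1+c\nu)}{1+c\kappa}}.$$

**Theorem 2.** *Suppose that (a) or (b) holds. Then (2) defines positive definite matrices, $\lambda<1$, and*
$$\|\Pi^i_{t,s}\|\le\sqrt{1+c\kappa}\;\lambda^{t-s}\qquad(0\le s\le t). \tag{8}$$
*If the centralized filter is stable, then so is every local filter.*

**Corollary 3** (the stability theorem of [1]). *Suppose that the first inequality in (5) holds. Then (a) holds if all $\Psi_t^i\succeq0$, and (b) holds if $N\ge16$. In either case, stability of the centralized filter implies that of the local filters.*

**Remark 4.** Conditions (a) and (b) do not involve $N$, and the second inequality in (5) is not needed. The sign condition in (a) is automatic for time-invariant sensors and nonnegative weights, as in the experiments of [1]. The proof gives an exponentially decaying impulse response, so the local filters are also stable in the $\ell^p$ and mean-square senses.

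The next result takes the place of (7).

**Theorem 5.** *Suppose that (a) or (b) holds, and that $\bar\psi$ and $\bar{\mathfrak y}$ are finite. Then*
$$\|\tilde{\mathbf x}_t\|_\star\le I^{3/2}\,\Gamma\,B(c)+d_t. \tag{9}$$
*Moreover,*
$$\Gamma\le\frac{\sqrt{1+c\kappa}}{1-\lambda}\qquad\text{and}\qquad \Gamma\le\frac{\bar\gamma}{1-\bar\gamma\|A\|\phi(c)}, \tag{10}$$
*the second bound holding whenever its denominator is positive.*

In both cases of Corollary 3, nothing is lost by using the explicit constant $c$ instead of $e^{\bar\delta}$.

**Lemma 6.** *Suppose that (6) has a solution. Then $c\le e^{\bar\delta}$ in case (a), and also in case (b) if $N\ge4$.*

## 5 Proofs of the main results

We use that the order $\preceq$ is preserved by sums and congruences, and is reversed by inversion of positive definite matrices. A reader interested only in positive semidefinite data can skip the lines about case (b).

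### 5.1 An invariant order interval

**Lemma 7.** *Under (a) or (b), for all $t\ge1$ and all $i$,*
$$(1-r)\Sigma_t^{-1}\preceq\Sigma_t^{-i}\preceq(1+r)\Sigma_t^{-1}. \tag{11}$$
*In particular, $\Sigma_t^i$ is positive definite and $\|\Sigma_t^i\|\le c\bar\sigma$.*

**Proof.** The definitions of $\epsilon$ and $\kappa$ give
$$-\epsilon\Sigma_t^{-1}\preceq\tilde\Psi_t^i\preceq\epsilon\Sigma_t^{-1},\qquad P_{t+1}\preceq(1+\kappa)Q. \tag{12}$$
Put $\theta_\pm=(1\pm r)/\big(1\pm\frac r{1+\kappa}\big)$, so that $0<\theta_-\le1\le\theta_+$. Since $P_1^i=P_1$, the inequalities
$$\theta_-P_t^{-1}\preceq P_t^{-i}\preceq\theta_+P_t^{-1} \tag{13}$$
hold for $t=1$. We show that (13) implies (11), and that (11) implies (13) at time $t+1$.

*Update, case (a).* Adding $\theta_-\Psi_t^i\preceq\Psi_t^i\preceq\theta_+\Psi_t^i$ to (13) gives
$$\theta_-(\Sigma_t^{-1}+\tilde\Psi_t^i)\preceq\Sigma_t^{-i}\preceq\theta_+(\Sigma_t^{-1}+\tilde\Psi_t^i).$$
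Now (11) follows from (12), because $\theta_\pm(1\pm\epsilon)=1\pm r$.

*Update, case (b).* Add $\theta_-\Psi_t\preceq\Psi_t\preceq\theta_+\Psi_t$ and the first part of (12) to (13). This places $\Sigma_t^{-i}$ between $(\theta_--\epsilon)\Sigma_t^{-1}$ and $(\theta_++\epsilon)\Sigma_t^{-1}$. Then (11) follows, because
$$\theta_--(1-r)=\frac{r(1-r)}{\kappa+1-r}=\epsilon,\qquad (1+r)-\theta_+=\frac{r(1+r)}{\kappa+1+r}\ge\epsilon .$$

*Prediction.* By (11), $(1-r)\Sigma_t^i\preceq\Sigma_t\preceq(1+r)\Sigma_t^i$. Using (2) and (12),
$$(1-r)P^i_{t+1}\preceq P_{t+1}-rQ\preceq\Big(1-\frac r{1+\kappa}\Big)P_{t+1},$$
$$(1+r)P^i_{t+1}\succeq P_{t+1}+rQ\succeq\Big(1+\frac r{1+\kappa}\Big)P_{t+1}.$$
Inverting gives (13) at time $t+1$. ∎

### 5.2 Stability

**Proof of Theorem 2.** The inequality $\lambda<1$ means $\kappa\nu<(1-r)^2$. This is trivial in case (a), and follows from $r-\epsilon<1-r$ in case (b).

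Fix $i$, and let $m=\bar\sigma/\kappa$ and $M_t=\Sigma_t^i+m\mathbf I$. Since $mAA^\top\preceq Q$, we have $AM_{t-1}A^\top\preceq P_t^i$. Also $-\Psi_t^i\preceq(\nu/\bar\sigma)\mathbf I$ in both cases, and $\|\Sigma_t^i\|\le c\bar\sigma=c\kappa m$ by Lemma 7. Hence, for $t\ge1$,
$$F_t^iM_{t-1}F_t^{i\top}\preceq\Sigma_t^iP_t^{-i}\Sigma_t^i=\Sigma_t^i-\Sigma_t^i\Psi_t^i\Sigma_t^i\preceq(1+c\nu)\Sigma_t^i\preceq\lambda^2M_t .$$
Iterating, for $s<t$,
$$m\,\Pi^i_{t,s}\Pi^{i\top}_{t,s}\preceq\Pi^i_{t,s}M_s\Pi^{i\top}_{t,s}\preceq\lambda^{2(t-s)}M_t\preceq\lambda^{2(t-s)}(1+c\kappa)\,m\mathbf I .$$
This proves (8).

It remains to bound the input gain of (3), which is $(\Sigma_t^i\Sigma_t^{-1})(\Sigma_tC_t^{i\top}R_t^{-i})$. The second factor is the coefficient of $y_t^i$ in $x_{t|t}$, so it is bounded if the centralized filter is stable. The first factor equals
$$\mathbf I+\Sigma_t^i\big(P_t^{-1}-P_t^{-i}-\tilde\Psi_t^i\big),$$
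which is bounded because $P_t,P_t^i\succeq Q$. By (8), the coefficient of $y_s^i$ in $\xi_t^i$ is therefore $O(\lambda^{t-s})$, uniformly in $s$ and $t$. Summing over $s$ gives stability. ∎

**Proof of Corollary 3.** The first inequality in (5) gives $\epsilon<\beta/\sqrt N$ and $e^{-\beta}\le(1-\epsilon)^{\sqrt N}$. Since $\kappa\beta=e^{-\beta}$,
$$\kappa\epsilon<\frac{(1-\epsilon)^{\sqrt N}}{\sqrt N}.$$
The right side is at most $1-\epsilon$ for every $N$, and at most $(1-\epsilon)^2/4$ for $N\ge16$. These give (a) and (b) respectively, and Theorem 2 applies. ∎

### 5.3 Accuracy

**Proof of Theorem 5.** Let $\tilde\Sigma_t^i=\Sigma_t^i-\Sigma_t$ and $\tilde\Phi_t^i=\tilde\Sigma_t^i\Psi_t+\Sigma_t^i\tilde\Psi_t^i$, so that $F_t^i=F_t-\tilde\Phi_t^iA$. By (11), $\tilde\Sigma^i_t$ lies between $-\frac r{1+r}\Sigma_t$ and $\frac r{1-r}\Sigma_t$. Hence $\|\tilde\Sigma_t^i\|\le(c-1)\bar\sigma$ and $\|\tilde\Phi_t^i\|\le\phi(c)$.

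As in [1], subtract the exact version of (3) from (3). The difference $\tilde\xi_t^i=\xi_t^i-\breve\xi_t^i$ satisfies
$$\tilde\xi_t^i=F_t^i\tilde\xi_{t-1}^i+\big[-\tilde\Phi_t^i\quad\tilde\Sigma_t^i\big]\mathfrak y_t^i,\qquad\tilde\xi_0^i=0 .$$
The last term has $\star$-norm at most $B(c)$, so $\|\tilde\xi_t^i\|_\star\le\Gamma B(c)$. Now
$$\tilde{\mathbf x}_t=-\mathbf 1\otimes\sum_j\tilde\xi_t^j+\mathrm{col}\Big(\sum_j\xi_t^j-x^i_{t|t}\Big)_{i=1}^I .$$
The two terms have $\star$-norms at most $\sqrt I\cdot I\,\Gamma B(c)$ and $d_t$. This proves (9).

Summing (8) gives the first bound in (10), so $\Gamma$ is finite. For the second, take norms in the telescoping identity
$$\Pi^i_{t,s}=\Pi_{t,s}-\sum_{k=s+1}^t\Pi_{t,k}\tilde\Phi_k^iA\,\Pi^i_{k-1,s}$$
and sum over $s$. This yields $\Gamma\le\bar\gamma+\bar\gamma\|A\|\phi(c)\Gamma$. ∎

## 6 About the changes to the original statements

The first example shows that the alternative in Corollary 3 cannot be removed, and that 16 cannot be lowered.

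**Proposition 8.** *For every $N\le15$ there is a two-node network obeying (4) in which the centralized filter is stable, both inequalities in (5) hold, and one local filter is well defined but unstable.*

The second example concerns the accuracy bound.

**Proposition 9.** *For every even $I$ and every $\eta\in(0,1/4]$ there is a scalar network obeying (4), with $\Psi_t^i>0$ and $d_t=0$, for which (5) holds, (6) is solvable, and*
$$\|\tilde{\mathbf x}_1\|_\star\ge I\eta/4,\qquad \mathscr E=O(\eta^2),\qquad I^{3/2}\Gamma B(c)=O(I\eta).$$
*The implied constants are absolute, and $c$ is that of case (a). After a change of units for the state, the same network also has $\Gamma>\bar\gamma/(1-\bar\gamma\eta)>0$.*

This accounts for the three places where (9) departs from (7), apart from the smaller constant $c$.

1. The error is of first order in $\eta$, while $\mathscr E$ is of second order. So (7) fails for small $\eta$.
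2. Replacing $\mathscr E$ by $\sqrt{\mathscr E}$, or even by $\sqrt{I\mathscr E}$, still fails for large $I$. The bound (9) is attained up to a constant factor, and has no factor depending on $N$.
3. The factor $\bar\gamma/(1-\bar\gamma\eta)$ is used in [1] to bound the gain of the perturbed dynamics, but it does not bound $\Gamma$. The perturbation of $F_t$ is $-\tilde\Phi_t^iA$, so the small-gain argument requires $\|A\|\phi$ in place of $\eta$, as in (10). We make no claim about (9) with the factor of [1] in place of $\Gamma$.

## 7 Conclusion

The stability of decoupled local filters follows from an invariant order interval for the inverse covariance and a Lyapunov inequality. This proves the stability theorem of [1], with a larger tolerance, for positive semidefinite fused data, and for arbitrary symmetric data when $N\ge16$. For smaller $N$ the unrestricted statement is false. The same two estimates give a corrected accuracy bound in both valid cases.

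## Appendix A. Proofs

**Proof of Lemma 6.** If $x$ solves (6), then $e^{x-b}\ge1+x-b=1+\kappa be^x$. Hence
$$e^{-x}\le e^{-b}-\kappa b\le(1-\epsilon)^{\sqrt N}-\sqrt N\kappa\epsilon. \tag{14}$$
In case (a) the right side is at most $1-\epsilon-\kappa\epsilon=1-r$. In case (b) with $N\ge4$ it is at most
$$(1-\epsilon)^2-2\kappa\epsilon=(1-r)^2+(r-\epsilon)^2\le(1-r)(1-\epsilon)\le1-r .$$
In both cases $e^x\ge c$. ∎

By (14), equation (6) has no solution when $b=\beta$, a value that (5) allows. So $\bar\delta$ need not exist under (5), contrary to [1, Lemma 8]. Theorems 2 and 5 do not depend on it.

In both examples below, structural fusion uses the first communication cycle of each time step, and all later cycles average exactly. The connectivity assumption of [1], which concerns the limit of many cycles, then holds, and two cycles make signal fusion exact.

**Proof of Proposition 8.** All system matrices will be multiples of the $N\times N$ identity, so we treat them as scalars.

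*Parameters.* For $a\in(0,1)$, take $A=a$, $\mu=0$, $\Sigma_0=\sigma=1/(1-a)$ and $Q=(1-a^2)\sigma$. Let $\beta_0e^{\beta_0}=(1-a^2)/a^2$. As $a\to1$,
$$1-e^{-\beta_0/\sqrt N}\sim\frac{2(1-a)}{\sqrt N},\qquad \frac{1-a}{1+a}\sim\frac{1-a}2 .$$
Since $N\le15$, we can fix $a$ and $h>0$ such that, for all small $g>0$,
$$\frac{1-a}{1+a}<\sigma h<\sigma(h+g)<1-e^{-\beta_0/\sqrt N}. \tag{15}$$
Let $C_t^1=1$ and $C_t^2=0$. Let $R_1^1=1/(h+2g)$, and $R_t^1=1/g$ for $t\ge2$. Take $W_1=\frac12\mathbf 1\mathbf 1^\top$ and $W_t=\mathbf I$ for $t\ge2$. By (4), fusion is exact at $t=1$, while for $t\ge2$,
$$\Psi_t=g,\qquad\Psi_t^1=-h,\qquad\Psi_t^2=h+2g .$$
Thus $\eta=h+g$.

*Hypotheses.* By induction, $\Sigma_t\le P_t\le\sigma$. Hence $\kappa\le a^2/(1-a^2)$, $\beta\ge\beta_0$, $0<F_t\le a$ and $\bar\gamma\le\sigma$. The centralized input gain $\Sigma_t\Psi_t$ is at most one, so the centralized filter is stable. Both $\epsilon$ and $\eta\bar\gamma\|A\|$ are at most $\sigma\eta$, so (15) implies (5).

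*Instability.* For fixed $h$, the numbers $P_t^1$ and $\Sigma_t^1$ with $t\ge2$ are nonconstant Möbius functions of $\Sigma_1^1=1/(\sigma^{-1}+h+2g)$. After excluding countably many values of $g$, they are all finite and nonzero, and the filter is well defined.

We now use the classical linearization of the scalar Riccati recursion. For $t\ge2$, equations (2) and (3) give $F_t^1=a(1+h\Sigma_t^1)$ and $1/F_t^1=(1-hP_t^1)/a$. Therefore
$$F_t^1+\frac1{F_{t+1}^1}=\frac{1+a^2-hQ}a=:\tau .$$
By (15), $(1-a)^2<hQ<1-a^2$, so $0<\tau<2$. The sequence $u_t=1/\Pi^1_{t,1}$ satisfies $u_{t+1}+u_{t-1}=\tau u_t$ for $t\ge2$. It is thus a sinusoid, and in particular bounded. The sequence
$$z_t=u_t\Sigma_t^1=\frac{u_{t-1}/a-u_t}{h}\qquad(t\ge2)$$
is a nonzero sinusoid, so $\sum_t|z_t|=\infty$. For $2\le s\le t$, the coefficient of $y_s^1$ in $\xi_t^1$ is $gz_s/u_t$. The sum of the absolute values of these coefficients tends to infinity with $t$. Hence the filter is unstable. ∎

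**Proof of Proposition 9.** Take $A=1/2$, $\mu=0$ and $\Sigma_0=1$, and let the scalar $Q$ equal the number $I$ of nodes. Let $R_t^i=I/2$, with $C_t^i=1$ for $i\le I/2$ and $C_t^i=0$ otherwise. Then $\Psi_t=1$. Take $W_1=\eta\mathbf I+(1-\eta)\mathbf 1\mathbf 1^\top/I$ and $W_t=\mathbf I$ afterwards. By (4), $\Psi_t^i=1+\eta$ for $i\le I/2$, and $\Psi_t^i=1-\eta$ otherwise.

*Upper bounds.* We have $\bar\sigma\le1$, $\kappa\le1/8$, $\beta>1$ and $\bar\gamma,\Gamma\le2$, so (5) holds. Also $0<b\le2\eta\le1/2$. The right side of (6) exceeds $x$ at $x=0$ and is below $x$ at $x=2b$. Hence $\bar\delta$ exists and $\bar\delta\le4\eta$.

From $\mathcal E\{x_t^2\}\le4I/3$ we get $\|\mathring\psi_t^i\|_\star^2\le8/I$. Since $\|A\|\bar\gamma\bar\sigma\le1$, the same bound holds for $A\breve\xi_{t-1}^i$, and so $\bar{\mathfrak y}^2\le16/I$. By Lemma 6, $B(c)\le B(e^{\bar\delta})=O(\eta/\sqrt I)$. Both upper bounds follow.

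*Lower bound.* Every entry of $\tilde{\mathbf x}_1$ equals
$$(\Sigma_1-\Sigma_1^1)\sum_i\mathring\psi_1^i=\eta\,\Sigma_1\Sigma_1^1\sum_i\mathring\psi_1^i .$$
Here $\Sigma_1,\Sigma_1^1\ge1/2$. The sum is $x_1$ plus independent noise, so its variance is at least $I$. Thus $\|\tilde{\mathbf x}_1\|_\star\ge I\eta/4$.

*Gain.* For $i>I/2$, put $p_t=P_t^i\Psi_t^i$. Then $F_t^i=A/(1+p_t)$ and $F_t=A/(1+P_t)$, where
$$p_{t+1}=\frac{A^2p_t}{1+p_t}+Q(1-\eta),\qquad P_{t+1}=\frac{A^2P_t}{1+P_t}+Q .$$
Since $p_1=(1-\eta)P_1$, induction gives $p_t\le P_t-Q\eta$. As $P_t$ is bounded, $\inf_tF_t^i/F_t>1$, and hence $\Gamma>\bar\gamma$. Replacing the state $x_t$ by $\ell x_t$ leaves $\Gamma,\bar\gamma,\epsilon$ and $\kappa$ unchanged and divides $\eta$ by $\ell^2$. The last claim follows for large $\ell$. ∎

## References

[1] D. Marelli, T. Sui and M. Fu. Distributed Kalman estimation with decoupled local filters. arXiv:2009.05799, September 2020. All statements and numbers quoted here refer to this version.

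[2] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization*, 31, 1993.

[3] C. Liverani and M. P. Wojtkowski. Generalization of the Hilbert metric to the space of positive definite matrices. *Pacific Journal of Mathematics*, 166, 1994.

[4] H. Lee and Y. Lim. Invariant metrics, contractions and nonlinear matrix equations. *Nonlinearity*, 21, 2008.

[5] S. Gaubert and Z. Qu. The contraction rate in Thompson metric of order-preserving flows on a cone – application to generalized Riccati equations. arXiv:1206.0448, 2012.

[6] J. J. Deyst and C. F. Price. Conditions for asymptotic stability of the discrete minimum-variance linear estimator. *IEEE Transactions on Automatic Control*, 13, 1968.

[7] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM Journal on Control and Optimization*, 19, 1981.

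[8] A. J. Majda and X. T. Tong. Rigorous accuracy and robustness analysis for two-scale reduced random Kalman filters in high dimensions. arXiv:1606.09087, 2016.

[9] J. Qian, P. Duan, Z. Duan, G. Chen and L. Shi. Consensus-based distributed filtering with fusion step analysis. arXiv:2112.06395, 2021.
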